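\documentclass[12pt,a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\wfr}{WFR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathscr{M}(\R^d)}
\newcommand{\PP}{\mathscr{P}(\R^d)}
\newcommand{\eps}{\varepsilon}

\title{Sharp Convergence Rates for the\\ Wasserstein--Fisher--Rao JKO Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

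\begin{document}
\maketitle

\begin{abstract}
We determine how fast the Jordan--Kinderlehrer--Otto scheme for the Kullback--Leibler (KL) divergence converges in the Wasserstein--Fisher--Rao geometry with reaction parameter $\alpha$. Duan, Hertrich and Steidl recently proved geometric convergence for every step size $h$, with a rate that is exponentially small in $1/(\alpha h)$. We strengthen their theorem in two ways. First, we find the exact worst-case contraction factor for any number of steps and any step sizes. It is the same for all targets, and for a fixed step size it decays like $(1+\alpha h)^{-2k}$. Second, we show that the worst-case factor for the normalized iterates, which are the distributions actually sampled, lies between $(1+(\alpha+\lambda)h)^{-2k}$ and a dimension-free multiple of this number. Here $\lambda\ge0$ is the spectral gap of the target. Both results hold for every positive integrable target and need no warm start.
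\end{abstract}

\noindent{\small\textbf{Keywords:} Wasserstein--Fisher--Rao distance, JKO scheme, sampling, worst-case rates, Poincar\'e inequality}

\section{Introduction}

Suppose that a Boltzmann density $\pi=e^{-V}>0$ on $\R^d$ can be evaluated, that its mass $Z<\infty$ is unknown, and that samples from $\tilde\pi=\pi/Z$ are wanted. Many samplers for this task are descent methods for the Kullback--Leibler (KL) divergence. The Wasserstein geometry leads to Langevin dynamics and, after an implicit time discretization, to the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO}. The speed of these methods is tied to functional inequalities. Under a logarithmic Sobolev inequality (LSI) with constant $\lambda_{\rm LS}$, a JKO step of size $h$ reduces the KL divergence by the factor $(1+\lambda_{\rm LS}h)^{-2}$, see \cite{DL,ZC}. For targets with separated modes, this factor is very close to one.

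The Wasserstein--Fisher--Rao (WFR) or Hellinger--Kantorovich metric \cite{CPSV,KMV,LMS} also allows mass to be created and destroyed, with a weight $\alpha>0$. Most convergence results in this geometry concern continuous time. For birth--death Langevin dynamics, rates that do not depend on the barriers of $V$ were obtained in \cite{LLN,LSW} from a lower bound on the density ratio. Mielke and Zhu \cite{MZ} showed that the KL divergence satisfies no global Polyak--\L ojasiewicz inequality on positive measures, and proved exponential decay under an LSI by separating shape and mass. Experiments in \cite{DP} suggest that the rates of transport and reaction add up. Explicit rates without a warm start were derived for strongly log-concave targets in \cite{CP}.

The time-discrete counterpart of these flows is the WFR JKO scheme
\begin{equation}\label{eq:jko}
\rho_{k+1}=\argmin_{\rho\in\M}\Big\{\frac1{2h}\wfr_\alpha^2(\rho,\rho_k)+\kl(\rho\|\pi)\Big\}
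\end{equation}
on the set $\M$ of finite nonnegative measures. The limit $h\to0$ of such schemes is studied in \cite{Fl,LM}, and the structure of a single step on compact domains in \cite{LM,SKSH}. Duan, Hertrich and Steidl \cite{DHS} turned \eqref{eq:jko} into a neural sampler. Their main theorem \cite[Thm.~3.5]{DHS} says that, for every target and every initial measure,
\begin{equation}\label{eq:dhs}
\kl(\rho_{k+1}\|\pi)\le\frac{\kl(\rho_k\|\pi)}{1+c},\qquad c=\frac{\beta}{e^\beta-\beta-1},\quad\beta=\frac2{\alpha h}.
\end{equation}
To our knowledge, this is the best available estimate at a fixed step size. However, $c$ is exponentially small in $1/(\alpha h)$. For $\alpha h=0.1$, the estimate requires more than $3\cdot10^8$ steps to reduce the divergence by a factor of $10^6$. It also shows no benefit from transport.

In this paper, we replace \eqref{eq:dhs} by the optimal estimate. It shows that $102$ steps suffice in the example above. The slowest initial measures have the correct shape and the wrong mass, an error that disappears on normalization. We therefore also determine the sharp rate of the normalized iterates, and find that transport contributes exactly the spectral gap of the target.

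Several of our tools have predecessors. Freezing the optimal plan, and the resulting bound $\rho_k\ge e^{-\beta}\pi$, are taken from \cite{DHS}. Density bounds for WFR steps go back to Laschos and Mielke \cite{LM}. The identity \eqref{eq:slope} and the monotonicity of the density ratio along an optimal map appear in \cite[Thm.~2.6]{SKSH} for compact domains and densities bounded from above and below. We prove the versions needed here, on $\R^d$ and for arbitrary data. In Section~\ref{sec:shape}, we separate shape and mass in the spirit of \cite{MZ} and use the Moreau envelope argument of Chen, Chewi, Salim and Wibisono \cite{CCSW}.

\subsection*{Contributions}
For every integrable $\pi>0$, we obtain the following results on the exact iterates.
\begin{enumerate}
\item The smallest constant $C_k$ such that $\kl(\rho_k\|\pi)\le C_k\kl(\rho_0\|\pi)$ for all $\rho_0$ is $C_k=m_k\log m_k-m_k+1$, where $m_0=0$ and $m_{k+1}\in[e^{-\beta},1)$ solves
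\[
m_{k+1}\big(1+\tfrac{\alpha h}2\log m_{k+1}\big)^2=m_k .
\]
In particular, $C_k\le 2(\alpha h)^{-2}(1+\alpha h)^{-2(k-1)}$. Theorem~\ref{thm:main} also gives the exact constants for varying step sizes and for warm starts.
\item For the normalized iterates $\tilde\rho_k$ and the spectral gap $\lambda\ge0$ of $\tilde\pi$, Theorem~\ref{thm:shape} states that
\[
\kl(\tilde\rho_k\|\tilde\pi)\le C\big(1+(\alpha+\lambda)h\big)^{-2k}\min\{1,\kl(\tilde\rho_0\|\tilde\pi)\},\qquad k\ge1 .
\]
The constant $C$ depends only on $\alpha h$, $\lambda h$ and an upper bound for $\rho_0(\R^d)/Z$. The rate is optimal for each individual target, and no LSI is assumed.
\end{enumerate}

\subsection*{Outline of the paper}
Section~\ref{sec:prelim} contains the required facts on the KL divergence and the WFR metric. In Section~\ref{sec:jko}, we compare \eqref{eq:jko} with a scalar recursion and derive the exact constants. Section~\ref{sec:shape} treats the normalized iterates. Two elementary proofs are deferred to the appendix.

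\section{Preliminaries}\label{sec:prelim}

Let $\PP\subset\M$ be the set of probability measures. We write $|\mu|\coloneqq\mu(\R^d)$ and, if $\mu\neq0$, $\tilde\mu\coloneqq\mu/|\mu|$. Throughout, $\pi$ is a finite measure with a strictly positive Lebesgue density, and $Z=|\pi|$.

\subsection{Kullback--Leibler Divergence}
Set $\varphi(z)\coloneqq z\log z-z+1$ with $\varphi(0)=1$. Then $\kl(\mu\|\nu)\coloneqq\int\varphi(f)\dd\nu$ if $\mu=f\nu$, and $\kl(\mu\|\nu)\coloneqq\infty$ if $\mu\not\ll\nu$. For $p\in\PP$ and $M>0$, we have
\begin{equation}\label{eq:split}
\kl(Mp\|\pi)=M\kl(p\|\tilde\pi)+Z\varphi(M/Z).
\end{equation}
In particular, $\kl(p\|\tilde\pi)\le\kl(p\|n\tilde\pi)$ for all $n>0$. From $\varphi(z)=\int_0^{\log z}xe^x\dd x$, we get
\begin{equation}\label{eq:phi}
\tfrac12\min\{1,z\}\log^2z\le\varphi(z)\le\tfrac12\max\{1,z\}\log^2z,\qquad z>0.
\end{equation}

\subsection{Wasserstein--Fisher--Rao Metric}
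As in \cite{DHS}, $\wfr_\alpha^2(\rho,\mu)$ is the least action $\int_0^1\int|v_t|^2+\frac1\alpha g_t^2\dd\mu_t\dd t$ among the solutions of $\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=g_t\mu_t$ that join $\rho$ and $\mu$. We only use its static description. Let
\[
D\coloneqq\tfrac\alpha4\wfr_\alpha^2,\qquad K(x,y)\coloneqq\cos^2\big(\min\big\{\tfrac{\sqrt\alpha}2|x-y|,\arccos0\big\}\big).
\]
The next result is contained in \cite[Thms.~6.3, 7.15, 7.20]{LMS} after a rescaling of space. For this form of the optimality conditions, see also \cite[(3.7)]{LMcone}.

\begin{theorem}\label{thm:let}
The metric $\wfr_\alpha$ metrizes weak convergence on $\M$, and
\begin{equation}\label{eq:let}
D(\rho,\mu)=\min_{\gamma\in\mathscr M(\R^d\times\R^d)}\Big\{\kl(\gamma_1\|\rho)+\kl(\gamma_2\|\mu)-\int\log K\dd\gamma\Big\},
\end{equation}
where $\gamma_1,\gamma_2$ denote the marginals. If $\gamma$ is optimal, then there are Borel sets $A,B$ with $\rho(A^c)=\mu(B^c)=0$ and Borel functions $a\colon A\to[0,\infty)$, $b\colon B\to[0,\infty)$ such that $\gamma_1=a\rho$, $\gamma_2=b\mu$ and
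\begin{equation}\label{eq:opt}
a(x)b(y)\ge K(x,y)\ \text{ on }A\times B,\qquad\text{with equality $\gamma$-a.e.}
\end{equation}
\end{theorem}

The following consequences of \eqref{eq:let} are known \cite{LMcone,LMS}. Their short proof is recalled in the appendix.

\begin{proposition}\label{prop:basic}
The functional $D$ is jointly convex and positively $1$-homogeneous. For an optimal $\gamma$ in \eqref{eq:let}, nonnegative $u,f\in L^1(\pi)$, $p,q\in\PP$ and $M,M'>0$, we have
\begin{align}
D(\rho,\mu)&=|\rho|+|\mu|-2|\gamma_1|,\label{eq:mass}\\
D(u\pi,f\pi)&\le\textstyle\int(\sqrt u-\sqrt f)^2\dd\pi,\label{eq:hell}\\
D(Mp,M'q)&=\sqrt{MM'}\,D(p,q)+(\sqrt M-\sqrt{M'})^2.\label{eq:cone}
\end{align}
\end{proposition}

\subsection{Spectral Gap}
With $\mathcal C\coloneqq\R+C_c^\infty(\R^d)$, the \emph{spectral gap} of $\tilde\pi$ is
\[
\lambda\coloneqq\inf\Big\{\int|\nabla w|^2\dd\tilde\pi:\ w\in\mathcal C,\ \int w\dd\tilde\pi=0,\ \int w^2\dd\tilde\pi=1\Big\}\in[0,\infty).
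\]
Let $w$ be bounded and locally Lipschitz with $|\nabla w|\in L^2(\pi)$. Then $(w,\nabla w)$ is an $L^2(\pi)$-limit of pairs $(w_n,\nabla w_n)$ with $w_n\in\mathcal C$. Indeed, a cutoff reduces the claim to compactly supported $w$, whose mollifications converge boundedly and a.e.\ together with their gradients. Hence such $w$ satisfy the Poincar\'e inequality $\lambda\Var_{\tilde\pi}(w)\le\int|\nabla w|^2\dd\tilde\pi$.

\section{Exact Contraction of the WFR JKO Scheme}\label{sec:jko}

For $h>0$, we abbreviate $\tau\coloneqq\alpha h$ and $\beta\coloneqq2/\tau$. The \emph{step of size $h$ from $\mu\in\M$} is the minimizer over $\M$ of
\[
J(\rho)\coloneqq\frac1{2h}\wfr_\alpha^2(\rho,\mu)+\kl(\rho\|\pi)=\beta D(\rho,\mu)+\kl(\rho\|\pi).
\]
It exists for every $\mu$, since $J(\pi)<\infty$, the function $D(\cdot,\mu)$ is weakly continuous, and the sublevel sets of $\kl(\cdot\|\pi)$ are weakly compact \cite[Prop.~2.1]{DHS}. It is unique because $\kl(\cdot\|\pi)$ is strictly convex.

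\subsection{Scalar Scheme}
Without transport, a step decouples into the scalar problems $\min_{z\ge0}\beta(\sqrt z-\sqrt f)^2+\varphi(z)$ with $f\ge0$. To solve them, define for $z\ge e^{-\beta}$
\[
s(z)\coloneqq1+\tfrac1\beta\log z,\qquad G(z)\coloneqq z\,s(z)^2,\qquad E(z)\coloneqq\varphi(z)+\tfrac1\beta z\log^2z .
\]
Since $G'=s(s+\tau)$, the map $G\colon[e^{-\beta},\infty)\to[0,\infty)$ is an increasing, strictly convex bijection. We denote its inverse by $R=R_h$. The first-order condition of the scalar problem reads $\sqrt{f/z}=s(z)$. Hence its minimizer is $R(f)$, and
\begin{equation}\label{eq:scalarmin}
\beta\big(\sqrt{R(f)}-\sqrt f\big)^2+\varphi(R(f))=E(R(f)).
\end{equation}
The number $R(f)$ lies between $f$ and $1$. We extend $G$ by zero to a convex nondecreasing function on $[0,\infty)$, and write $G^k$ and $R^k$ for $k$-fold compositions. The tangent at $z=1$ gives
\begin{equation}\label{eq:tangent}
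G(z)-1\ge(1+\tau)(z-1).
\end{equation}
The reason why exact constants can be found is that the two inequalities in the next lemma become equalities at the same point $z=m'$.

\begin{lemma}\label{lem:ratio}
Let $m\in[0,1)$ and $m'=R(m)$. Then
\[
\frac{\varphi(z)}{\varphi(m')}\le\frac{E(z)}{E(m')}\le\frac{\varphi(G(z))}{\varphi(m)}\qquad\text{for all }z\ge m'.
\]
\end{lemma}

\begin{proof}
Let $F_1,F_2\in C^1((e^{-\beta},\infty))$ vanish at $1$. Suppose that $F_2'(z)$ has the sign of $z-1$ and that $F_1'=rF_2'$ with a continuous increasing function $r$. Then
\[
\Big(\frac{F_1}{F_2}\Big)'(z)=\frac{F_2'(z)}{F_2(z)^2}\int_1^z\big(r(z)-r(x)\big)F_2'(x)\dd x\ge0,\qquad z\ne1,
\]
and $F_1/F_2\to r(1)$ as $z\to1$. Thus $F_1/F_2$ is nondecreasing. Using $\log z=\beta(s-1)$, we compute
\[
E'=(s+\tau)\varphi',\qquad(\varphi\circ G)'=(\log z+2\log s)\,s(s+\tau)=\Big(s+\tau\frac{s\log s}{s-1}\Big)E'.
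\]
The quotient $s\log s/(s-1)$ increases with $s$, as it is a difference quotient of a convex function. Therefore $E/\varphi$ and $(\varphi\circ G)/E$ are nondecreasing on $(e^{-\beta},\infty)$, and by continuity on $[e^{-\beta},\infty)$. Comparing their values at $z$ and $m'$ proves the claim.
\end{proof}

The speed of the scalar recursion is described by the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:speed}
Let $m_0\in[0,1)$ and $x_k\coloneqq-\log R^k(m_0)$. Then $0<x_1\le\beta$, with $x_1=\beta$ for $m_0=0$, and
\[
\tfrac12x_1(1+\tau)^{1-k}\le x_k\le x_1(1+\tau)^{1-k},\qquad k\ge1 .
\]
\end{lemma}

\subsection{Structure of One Step}
Next, we describe the full step. No regularity of $\pi$ or $\mu$ is needed.

\begin{lemma}\label{lem:step}
Let $\rho=u\pi$ be the step of size $h$ from $\mu\in\M$, and let $\gamma$ be optimal in \eqref{eq:let}. Then $u$ has a locally Lipschitz version with $u\ge e^{-\beta}$. The function $a\coloneqq s(u)$ satisfies $\gamma_1=a\rho$ and
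\begin{equation}\label{eq:mu}
\int\zeta\dd\mu=\int\zeta(y)\frac{a(x)}{K(x,y)}\dd\gamma(x,y)\qquad\text{for all bounded Borel functions }\zeta.
\end{equation}
For $\gamma$-a.e.\ $(x,y)$, we have $0<a(x)\le a(y)$, $\omega\coloneqq\frac{\sqrt\alpha}2|x-y|<\arccos0$ and
\begin{equation}\label{eq:grad}
\nabla\log a(x)=\sqrt\alpha\,\tan(\omega)\,\frac{y-x}{|y-x|},
\end{equation}
where the right-hand side is zero for $x=y$. Moreover,
\begin{equation}\label{eq:slope}
\frac1{h^2}\wfr_\alpha^2(\rho,\mu)=\int\alpha\log^2u+|\nabla\log u|^2\dd\rho .
\end{equation}
\end{lemma}

\begin{proof}
Take $A,B,a,b$ from Theorem~\ref{thm:let} and write $\gamma_1=g\pi$, so that $g=au$. Keeping $\gamma$ fixed in \eqref{eq:let}, we see that $\rho$ minimizes $\beta\kl(\gamma_1\|\cdot)+\kl(\cdot\|\pi)$. The corresponding integrand $z\mapsto\beta(g\log(g/z)-g+z)+\varphi(z)$ has the derivative $\beta(1-g/z)+\log z$, which increases strictly from $-\infty$ to $\infty$. Its zero depends continuously on $g$ and is at most $\max\{1,g\}\in L^1(\pi)$. So $u$ coincides a.e.\ with this zero. This means that $u>0$ and $a=g/u=1+\frac1\beta\log u$ a.e. In particular, $\rho$ is equivalent to the Lebesgue measure and $A$ is dense.

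Any bounded set is covered by finitely many sets $\{y:K(x_i,y)>\frac12\}$ with $x_i\in A$. By \eqref{eq:opt}, it follows that $b>0$ and that $1/b$ is bounded on bounded subsets of $B$. Since $K$ is Lipschitz and vanishes for large $|x-y|$, the function
\[
\bar a(x)\coloneqq\sup_{y\in B}\frac{K(x,y)}{b(y)}\qquad(\sup\emptyset\coloneqq0)
\]
is locally Lipschitz. By \eqref{eq:opt}, we have $0\le\bar a\le a$ on $A$, and $\bar a=a$ holds $\gamma_1$-a.e., that is, a.e.\ on $\{a>0\}$. Thus $\bar a=a$ a.e. From now on, we use the versions $a=\bar a$ and $u=e^{\beta(\bar a-1)}$, for which \eqref{eq:opt} holds with $A=\R^d$.

As $\mu=\gamma_2/b$, the equality in \eqref{eq:opt} yields \eqref{eq:mu}. Here $K>0$ holds $\gamma$-a.e., because \eqref{eq:let} is finite. The inequality in \eqref{eq:opt} at the point $(y,y)$ shows that, $\gamma$-a.e.,
\[
0<a(x)=\frac{K(x,y)}{b(y)}\le\frac1{b(y)}\le a(y).
\]
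Further, for $\gamma$-a.e.\ $(x,y)$, the function $\log a-\log K(\cdot,y)$ has a local minimum at $x$, and it is differentiable there by Rademacher's theorem. This gives \eqref{eq:grad}, and hence $1/K=1+\tan^2\omega=1+\frac1\alpha|\nabla\log a(x)|^2$. Since $\nabla a=0$ a.e.\ on $\{a=0\}$, formula \eqref{eq:mu} with $\zeta=1$ becomes $|\mu|=\int a^2+\frac1\alpha|\nabla a|^2\dd\rho$. By \eqref{eq:mass}, we conclude that
\[
D(\rho,\mu)=\int(a-1)^2+\tfrac1\alpha|\nabla a|^2\dd\rho=\frac1{\beta^2}\int\log^2u+\tfrac1\alpha|\nabla\log u|^2\dd\rho,
\]
which is \eqref{eq:slope}.
\end{proof}

The inequality $a(x)\le a(y)$ says that mass only moves towards smaller values of $u$. This allows us to compare the full step with the scalar one.

\begin{lemma}\label{lem:comp}
Let $\rho=u\pi$ be the step of size $h$ from $\mu\in\M$, and let $m\ge0$.
\begin{enumerate}
\item[(i)] If $\mu\ge m\pi$, then $u\ge R(m)$.
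\item[(ii)] We have $\int G(u)\dd\pi\le|\mu|$.
\item[(iii)] If $\mu=f\pi$, then $\int\Phi(G(u))\dd\pi\le\int\Phi(f)\dd\pi$ for every convex nondecreasing $\Phi\colon[0,\infty)\to[0,\infty)$. In particular, $\mu\le m\pi$ implies $u\le R(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $m=0$ is part of Lemma~\ref{lem:step}. For $m>0$, let $\sigma\coloneqq s(R(m))>0$ and $N\coloneqq\{u<R(m)\}=\{a<\sigma\}$. For $\gamma$-a.e.\ $(x,y)$, the condition $y\in N$ implies $x\in N$. With $b$ from the previous proof, we have $b\ge1/a>1/\sigma$ on $N\cap B$. Therefore
\[
\frac m\sigma\pi(N)\le\int_Nb\dd\mu=\gamma_2(N)\le\gamma_1(N)=\int_Nau\dd\pi .
\]
Since $au<\sigma R(m)=m/\sigma$ on $N$, this forces $\pi(N)=0$.

(ii), (iii) Let $r\ge0$ and $N\coloneqq\{G(u)>r\}$. Now $x\in N$ implies $y\in N$ for $\gamma$-a.e.\ $(x,y)$. Using $K\le1$ and \eqref{eq:mu}, we get
\[
\int_NG(u)\dd\pi=\int_Na\dd\gamma_1\le\int\mathbf 1_N(y)\frac{a(x)}{K(x,y)}\dd\gamma=\mu(N).
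\]
The choice $r=0$ proves (ii). If $\mu=f\pi$, then subtracting $r\pi(N)$ shows that $\int(G(u)-r)_+\dd\pi\le\int(f-r)_+\dd\pi$. This implies (iii), because $\Phi(z)=\Phi(0)+\int(z-r)_+\dd\nu(r)$ for a nonnegative measure $\nu$ on $[0,\infty)$.
\end{proof}

\subsection{Convergence for \texorpdfstring{$k\to\infty$}{large k}}
We now combine the lemmas. Note that the assumption on $\rho_0$ in the theorem is void for $m_0=0$.

\begin{theorem}\label{thm:main}
Let $\pi>0$ be integrable, $m_0\in[0,1)$, and $\rho_0\in\M$ with $\rho_0\ge m_0\pi$. For arbitrary step sizes $h_k>0$, let $\rho_{k+1}$ be the step of size $h_k$ from $\rho_k$, and let $m_{k+1}\coloneqq R_{h_k}(m_k)$. Then, for all $k\ge0$, we have $\rho_k\ge m_k\pi$ and
\begin{equation}\label{eq:main}
\kl(\rho_{k+1}\|\pi)\le\frac{\varphi(m_{k+1})}{\varphi(m_k)}\kl(\rho_k\|\pi),\qquad
\kl(\rho_k\|\pi)\le\frac{\varphi(m_k)}{\varphi(m_0)}\kl(\rho_0\|\pi).
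\end{equation}
For $\rho_0=m_0\pi$, equality holds for all $k$. In particular, if $h_k=h$, then every $\rho_0\in\M$ satisfies
\begin{equation}\label{eq:explicit}
\kl(\rho_k\|\pi)\le\frac2{(\alpha h)^2}\,(1+\alpha h)^{-2(k-1)}\kl(\rho_0\|\pi),\qquad k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
The bound $\rho_k\ge m_k\pi$ follows from Lemma~\ref{lem:comp}(i). Fix $k$ and let $\beta,E,R,J$ belong to the step from $\rho_k$. We may assume that $\kl(\rho_k\|\pi)<\infty$, and we write $\rho_k=f\pi$ and $\rho_{k+1}=u\pi$. By \eqref{eq:slope}, the minimality of $\rho_{k+1}$, \eqref{eq:hell} and \eqref{eq:scalarmin},
\begin{equation}\label{eq:sandwich}
\int E(u)\dd\pi\le J(\rho_{k+1})\le J(R(f)\pi)\le\int E(R(f))\dd\pi .
\end{equation}
Both $u$ and $R(f)$ are at least $m_{k+1}$. Applying the first inequality of Lemma~\ref{lem:ratio} to $u$ and the second one to $R(f)$, we obtain
\[
\frac{\kl(\rho_{k+1}\|\pi)}{\varphi(m_{k+1})}\le\frac{\int E(u)\dd\pi}{E(m_{k+1})}\le\frac{\int E(R(f))\dd\pi}{E(m_{k+1})}\le\frac{\kl(\rho_k\|\pi)}{\varphi(m_k)} .
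\]
This proves \eqref{eq:main}. If $\rho_0=m_0\pi$, then $\rho_k=m_k\pi$ by Lemma~\ref{lem:comp}(i),(iii), so that equality holds. Finally, for $m_0=0$ and $h_k=h$, we have $\varphi(m_0)=1$, and \eqref{eq:phi} and Lemma~\ref{lem:speed} give $\varphi(m_k)\le\frac12\beta^2(1+\tau)^{-2(k-1)}$.
\end{proof}

The same rate holds for initial measures with infinite divergence, such as empirical measures. Moreover, it is the true rate whenever $\rho_0\ne\pi$ has mass at most $Z$.

\begin{corollary}\label{cor:any}
Let $(\rho_k)_k$ be generated by \eqref{eq:jko} from $\rho_0\in\M$, and let $m_k=R^k(0)$. Then the following holds for $k\ge1$.
\begin{enumerate}
\item[(i)] $m_k\le|\rho_k|/Z\le R^k(|\rho_0|/Z)\le1+(|\rho_0|/Z-1)(1+\tau)^{-k}$.
\item[(ii)] $\kl(\rho_k\|\pi)\le\varphi(m_k)\big(Z+(1+\beta)|\rho_0|\big)$.
\item[(iii)] If $|\rho_0|\le Z$ and $\rho_0\ne\pi$, then $\liminf_{k\to\infty}(1+\tau)^{2k}\kl(\rho_k\|\pi)>0$.
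\end{enumerate}
\end{corollary}

\begin{proof}
Write $\rho_k=u_k\pi$ for $k\ge1$. Jensen's inequality and Lemma~\ref{lem:comp}(ii) yield
\begin{equation}\label{eq:jensen}
G(|\rho_k|/Z)\le\int G(u_k)\dd\tilde\pi\le|\rho_{k-1}|/Z .
\end{equation}
Together with $u_k\ge m_k$ and \eqref{eq:tangent}, this gives (i).

For (ii), note that $E(m_1)=\varphi(m_1)+\beta m_1=1-e^{-\beta}\ge\beta/(1+\beta)$. By \eqref{eq:slope} and \eqref{eq:mass},
\[
\int E(u_1)\dd\pi\le J(\rho_1)\le J(m_1\pi)\le ZE(m_1)+\beta|\rho_0| .
\]
Now Lemma~\ref{lem:ratio} proves (ii) for $k=1$, and \eqref{eq:main} extends it to all $k$.

For (iii), let $n\coloneqq|\rho_1|/Z\le1$. If $n=1$, then \eqref{eq:jensen} is an equality for $k=1$. Strict convexity gives $u_1=1$, and \eqref{eq:slope} gives $\rho_0=\pi$, which was excluded. Thus $n<1$. By \eqref{eq:split} and \eqref{eq:jensen}, we have $\kl(\rho_k\|\pi)\ge Z\varphi(R^{k-1}(n))$. The claim follows from \eqref{eq:phi} and the lower bound in Lemma~\ref{lem:speed}.
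\end{proof}

\begin{remark}[Comparison with \eqref{eq:dhs}]
For $m_0=0$, the first factor is $\varphi(m_1)=(1-e^{-\beta})/(1+c)$. By Lemma~\ref{lem:ratio}, the later factors $\varphi(m_{k+1})/\varphi(m_k)$ are nonincreasing, and they tend to $G'(1)^{-2}=(1+\tau)^{-2}$. So \eqref{eq:main} is strictly stronger than \eqref{eq:dhs} in every step. For $\tau\le1$ and $\eps\le\frac12$, Lemma~\ref{lem:speed} shows that the worst-case number of steps needed to reach the relative accuracy $\eps$ is of order $\tau^{-1}\log\frac1{\tau\eps}$. The number provided by \eqref{eq:dhs} is of order $\tau e^{2/\tau}\log\frac1\eps$.
\end{remark}

\begin{remark}[Inexact Steps]
Like \eqref{eq:dhs}, our results concern exact minimizers. For $\mu=0$, we have $J(0)-\min J=Ze^{-\beta}$. Hence a solver with this tolerance in the objective may stall at the zero measure, and an inexact version needs a smaller tolerance or further assumptions.
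\end{remark}

\section{Sharp Rate for the Normalized Iterates}\label{sec:shape}

We turn to the distributions $\tilde\rho_k$ for a fixed step size $h$. Dividing $\pi$ and $\rho_0$ by $Z$ divides all iterates by $Z$. Therefore we assume that $Z=1$ in all lemmas and proofs of this section.

\subsection{Steps in the Space of Probability Measures}
For $q\in\PP$ and $t>0$, let
\[
J_t(\rho)\coloneqq\frac1{2t}\wfr_\alpha^2(\rho,q)+\kl(\rho\|\pi),\qquad P_t(q)\coloneqq\argmin_{p\in\PP}J_t(p).
\]
Existence and uniqueness follow as before. Let $M_k\coloneqq|\rho_k|>0$. The iterate $\rho_{k+1}$ is in particular optimal among the measures of mass $M_{k+1}$. Thus \eqref{eq:split} and \eqref{eq:cone} show that
\begin{equation}\label{eq:shape}
\tilde\rho_{k+1}=P_{t_k}(\tilde\rho_k),\qquad t_k\coloneqq h\sqrt{M_{k+1}/M_k}.
\end{equation}
Conversely, the mass constraint can be removed by rescaling the target.

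\begin{lemma}\label{lem:mult}
Let $\kl(q\|\pi)<\infty$. Then $p=P_t(q)$ is the step of size $t$ from $q$ for the target $\kappa\pi$, with some $\kappa$ satisfying $0\le\log\kappa\le\kl(q\|\pi)$.
\end{lemma}

\begin{proof}
The function $M\mapsto\inf\{J_t(\rho):|\rho|=M\}$ is finite and convex on $[0,\infty)$. Let $\log\kappa$ be a subgradient at $M=1$. Then $p$ minimizes $J_t(\rho)-|\rho|\log\kappa$ over $\M$. Since $\kl(\rho\|\kappa\pi)=\kl(\rho\|\pi)-|\rho|\log\kappa+\kappa-1$, this is the first claim. Next, we insert $\rho=Mp$ and differentiate at $M=1$ with the help of \eqref{eq:split} and \eqref{eq:cone}. This gives $\log\kappa=\frac1{4t}\wfr_\alpha^2(p,q)+\kl(p\|\pi)$, which lies between $0$ and $J_t(p)\le J_t(q)=\kl(q\|\pi)$.
\end{proof}

A Poincar\'e inequality controls the KL divergence only where the density ratio is bounded. We measure the remaining part by the convex nondecreasing function
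\[
\Phi_\eps(z)\coloneqq\varphi(\max\{z,e^\eps\})-\varphi(e^\eps),\qquad\eps>0 .
\]

\begin{lemma}\label{lem:onestep}
Let $q=f\pi\in\PP$ satisfy $f\ge e^{-\eps}$ and $\kl(q\|\pi)\le\eps$. Set $\Lambda\coloneqq e^{-2\eps}(\alpha+\lambda)$ and $T\coloneqq\int\Phi_\eps(f)\dd\pi$. Then, for all $t>0$,
\[
\kl(P_t(q)\|\pi)\le(1+\Lambda t)^{-2}\kl(q\|\pi)+2T .
\]
\end{lemma}

\begin{proof}
Write $p=P_t(q)=u\pi$. By Lemma~\ref{lem:mult}, Lemmas~\ref{lem:step} and~\ref{lem:comp} apply with the step size $t$ and a target $\kappa\pi$, where $1\le\kappa\le e^\eps$. The relevant densities are $u/\kappa$ and $f/\kappa$. Since $R(m)\ge m$ for $m\le1$, Lemma~\ref{lem:comp}(i) gives $u\ge e^{-\eps}$. The function $\Phi_\eps(\kappa\,\cdot)$ vanishes on $[0,1]$, and $G(z)\ge z$ for $z\ge1$. Hence Lemma~\ref{lem:comp}(iii) gives $\int\Phi_\eps(u)\dd\pi\le T$.

We bound both terms in \eqref{eq:slope} from below. For the reaction term, $u/\kappa\ge e^{-2\eps}$ and \eqref{eq:phi} imply
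\begin{equation}\label{eq:react}
\kl(p\|\pi)\le\kl(p\|\kappa\pi)\le\tfrac12e^{2\eps}\int\log^2(u/\kappa)\dd p .
\end{equation}
For the transport term, let $v\coloneqq\min\{u,e^\eps\}$ and $n\coloneqq\int v\dd\pi\ge e^{-\eps}$. The function $z\mapsto n\varphi(z/n)$ vanishes to second order at $n$. Its second derivative is $1/z\le e^\eps$ for $z\ge e^{-\eps}$, and its first derivative is $\log(z/n)\le2\log z$ for $z\ge e^\eps$. Therefore $n\varphi(u/n)\le\frac12e^\eps(v-n)^2+2\Phi_\eps(u)$, and integration yields
\[
\kl(p\|\pi)\le\kl(p\|n\pi)\le\tfrac12e^\eps\Var_\pi(v)+2T .
\]
As $\lambda\Var_\pi(v)\le\int|\nabla v|^2\dd\pi\le e^\eps\int|\nabla\log u|^2\dd p$, we arrive at
\begin{equation}\label{eq:trans}
\lambda\big(\kl(p\|\pi)-2T\big)\le\tfrac12e^{2\eps}\int|\nabla\log u|^2\dd p .
\end{equation}
Put $F(t)\coloneqq\kl(P_t(q)\|\pi)-2T$ and $I(t)\coloneqq\frac1{2t^2}\wfr_\alpha^2(P_t(q),q)$. Then \eqref{eq:slope}, \eqref{eq:react} and \eqref{eq:trans} show that $I(t)\ge\Lambda F(t)$ for all $t>0$.

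The rest follows \cite{CCSW}. The function $\mathcal E(t)\coloneqq\min_{\PP}J_t-2T=F(t)+tI(t)$ is concave in $1/t$, and hence locally Lipschitz on $(0,\infty)$. It is touched from above at $t$ by $r\mapsto J_r(P_t(q))-2T$, so that $\mathcal E'=-I$ a.e. Consequently,
\[
\big((1+\Lambda t)\mathcal E(t)\big)'=\Lambda F(t)-I(t)\le0\qquad\text{a.e.}
\]
Since $\mathcal E\le\kl(q\|\pi)$ everywhere, it follows that $(1+\Lambda t)\mathcal E(t)\le\kl(q\|\pi)$. On the other hand, $\mathcal E(t)\ge(1+\Lambda t)F(t)$, which proves the claim.
\end{proof}

\subsection{Decay of the Upper Tail}
Reaction removes large values of the density ratio faster than at any geometric rate. This makes the error term $T$ negligible. For $k\ge2$, let
\[
\eta_k\coloneqq k^{-2},\qquad L_k\coloneqq s\big(1+(1+\tau)^{k/2}\eta_k\big)^{k-1},
\]
and note that $L_k^{1/k}\to\infty$.

\begin{lemma}\label{lem:tail}
Let $\bar M\ge1$ and $0<M_0\le\bar M$. If $k\ge2$ satisfies $M_k\ge e^{-\eta_k}$ and $L_k\ge4\bar M$, then $\rho_k=u_k\pi$ fulfills
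\[
\int\Phi_{2\eta_k}(u_k/M_k)\dd\pi\le\frac{8\beta\bar M}{L_k}\kl(\tilde\rho_0\|\pi).
\]
\end{lemma}

\begin{proof}
We may assume that $\rho_0=u_0\pi$. Consider $z$ with $\Phi_{2\eta_k}(z/M_k)>0$. Then $z>e^{\eta_k}$, so that $1<z/M_k\le2z$ and $\log(z/M_k)\le2\log z$. Using $\varphi(r)\le r\log r$ for $r\ge1$, we get
\[
\Phi_{2\eta_k}(z/M_k)\le4z\log z\le2\beta G(z).
\]
By \eqref{eq:tangent}, we have $G^j(z)\ge1+(1+\tau)^j\eta_k$. There are at least $(k-1)/2$ integers $j$ with $k/2\le j\le k-1$. Hence
\[
G^k(z)=G(z)\prod_{j=1}^{k-1}s(G^j(z))^2\ge L_kG(z)\ge4\bar M ,
\]
and so $G^k(z)-2\bar M\ge\frac12L_kG(z)$. Altogether,
\[
\Phi_{2\eta_k}(z/M_k)\le\frac{4\beta}{L_k}\big(G^k(z)-2\bar M\big)_+\qquad\text{for all }z\ge0 .
\]
The functions $(G^j-2\bar M)_+$ are convex and nondecreasing. Applying Lemma~\ref{lem:comp}(iii) $k$ times gives
\[
\int(G^k(u_k)-2\bar M)_+\dd\pi\le\int(u_0-2\bar M)_+\dd\pi\le\bar M\int\Big(\frac{u_0}{M_0}-2\Big)_+\dd\pi .
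\]
The claim follows from $(r-2)_+\le\varphi(r)/\log2\le2\varphi(r)$.
\end{proof}

\subsection{Linearization at the Target}
For the lower bound, we show that a step acts on small perturbations of $\pi$ like a resolvent of the Langevin generator. Since $\pi$ may be rough, we construct this resolvent directly.

\begin{lemma}\label{lem:lin}
Let $w\in\mathcal C$ with $\int w\dd\pi=0$ and $\int w^2\dd\pi=1$. Let $(\rho^\eps_k)_k$ be generated by \eqref{eq:jko} from $\rho_0^\eps=(1+\eps w)\pi$. Then, for every $k\ge1$,
\[
\liminf_{\eps\searrow0}\frac{\kl(\tilde\rho_k^\eps\|\pi)}{\kl(\rho_0^\eps\|\pi)}\ge\Big(1+\tau+h\int|\nabla w|^2\dd\pi\Big)^{-2k}.
\]
\end{lemma}

\begin{proof}
Denote the inner product of $L^2(\pi)$ by $\langle\cdot,\cdot\rangle$, and write $[\zeta]\coloneqq(\zeta,\nabla\zeta)$. Let $\mathcal H$ be the closure of $\{[\zeta]:\zeta\in\mathcal C\}$ in $L^2(\pi)\times L^2(\pi,\R^d)$, equipped with the inner product
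\[
\mathcal B\big((\zeta,\xi),(\zeta',\xi')\big)\coloneqq(1+\tau)\langle\zeta,\zeta'\rangle+h\int\xi\cdot\xi'\dd\pi .
\]
For $g\in L^2(\pi)$, there is a unique $W_g\in\mathcal H$ with $\mathcal B(W_g,(\zeta,\xi))=\langle g,\zeta\rangle$ for all $(\zeta,\xi)\in\mathcal H$. Let $Sg$ be the first component of $W_g$. Since $\langle g,Sg'\rangle=\mathcal B(W_g,W_{g'})$, the bounded operator $S$ is self-adjoint and nonnegative. Testing with $[1]$ shows that $S$ preserves mean zero. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
1=\mathcal B(W_w,[w])^2\le\langle w,Sw\rangle\Big(1+\tau+h\int|\nabla w|^2\dd\pi\Big).
\end{equation}

Write $\rho_j^\eps=u_j\pi$ with $u_j=1+\eps w_j^\eps$. As $R(m)$ lies between $m$ and $1$, Lemma~\ref{lem:comp} gives $|w_j^\eps|\le\|w\|_\infty$. Thus $\wfr_\alpha^2(\rho_j^\eps,\rho_{j-1}^\eps)\le2h\kl(\rho_{j-1}^\eps\|\pi)=O(\eps^2)$. By \eqref{eq:slope}, the pairs $[w_j^\eps]$ are bounded in $\mathcal H$ as $\eps\searrow0$.

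Let $a$ and $\gamma$ belong to the step from $\rho_{j-1}^\eps$, and fix $\zeta\in\mathcal C$. We use Taylor's formula, $1/K=1+\tan^2\omega$, the bound $0\le\tan\omega-\omega\le\tan^2\omega$ and \eqref{eq:grad}. They yield, $\gamma$-a.e.,
\[
\frac{\zeta(y)}{K(x,y)}=\zeta(x)+\frac2\alpha\nabla\zeta(x)\cdot\nabla\log a(x)+O\big(|\nabla\log a(x)|^2\big),
\]
with a constant that depends only on $\zeta$ and $\alpha$. We insert this into \eqref{eq:mu}. Since $\gamma_1=au_j\pi$, $\frac2\alpha u_j\nabla a=h\nabla u_j$ and $\int|\nabla a|^2\dd\rho_j^\eps=O(\eps^2)$, we obtain
\[
\int\zeta u_{j-1}\dd\pi=\int\zeta G(u_j)\dd\pi+h\int a\,\nabla\zeta\cdot\nabla u_j\dd\pi+O(\eps^2).
\]
Here $G(u_j)=1+(1+\tau)\eps w_j^\eps+O(\eps^2)$ and $a=1+O(\eps)$ uniformly. Therefore $\langle w_{j-1}^\eps,\zeta\rangle=\mathcal B([w_j^\eps],[\zeta])+O(\eps)$. By induction on $j\ge1$, the pairs $[w_j^\eps]$ converge weakly in $\mathcal H$ to $W_{S^{j-1}w}$. In particular, $w_k^\eps$ converges weakly in $L^2(\pi)$ to $S^kw$.

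Finally, $\kl(\tilde\rho_j^\eps\|\pi)=\frac12\eps^2\Var_\pi(w_j^\eps)+O(\eps^3)$ for all $j\ge0$, and the variance is weakly lower semicontinuous. So the lower limit in the claim is at least $\Var_\pi(S^kw)=\langle w,S^{2k}w\rangle$. By the spectral theorem and Jensen's inequality, this is at least $\langle w,Sw\rangle^{2k}$. It remains to apply \eqref{eq:cs}.
\end{proof}

\subsection{Convergence of the Normalized Iterates}
We arrive at our second main result.

\begin{theorem}\label{thm:shape}
Let $\pi>0$ be integrable, let $\lambda\ge0$ be the spectral gap of $\tilde\pi$, and set $Q\coloneqq1+(\alpha+\lambda)h$. Let $(\rho_k)_k$ be generated by \eqref{eq:jko}.
\begin{enumerate}
\item[(i)] For every $\bar M\ge1$, there is a constant $C$, depending only on $\alpha h$, $\lambda h$ and $\bar M$, such that all $\rho_0\in\M$ with $0<|\rho_0|\le\bar MZ$ satisfy
\[
\kl(\tilde\rho_k\|\tilde\pi)\le C\,Q^{-2k}\min\{1,\kl(\tilde\rho_0\|\tilde\pi)\},\qquad k\ge1 .
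\]
\item[(ii)] For every $k\ge1$,
\[
\sup\Big\{\frac{\kl(\tilde\rho_k\|\tilde\pi)}{\kl(\tilde\rho_0\|\tilde\pi)}:\ |\rho_0|=Z,\ 0<\kl(\tilde\rho_0\|\tilde\pi)<\infty\Big\}\ge Q^{-2k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from Lemma~\ref{lem:lin} and the definition of $\lambda$.

For (i), let $Z=1$ and $H_k\coloneqq\kl(\tilde\rho_k\|\pi)$. By \eqref{eq:shape}, the sequence $(H_k)_k$ is nonincreasing. With $m_k=R^k(0)$, Theorem~\ref{thm:main}, Corollary~\ref{cor:any} and \eqref{eq:split} give, for $k\ge1$,
\begin{equation}\label{eq:apriori}
u_k\ge m_k,\quad m_k\le M_k\le1+\frac{\bar M}{(1+\tau)^k},\quad H_k\le\frac{\varphi(m_k)}{m_k}\big(1+(1+\beta)\bar M\big).
\end{equation}
By Lemma~\ref{lem:speed}, $m_k$ tends to $1$ geometrically. Hence there is $k_0\ge2$, depending only on $\tau$ and $\bar M$, such that for all $k\ge k_0$
\[
u_k\ge e^{-\eta_k},\qquad|\log M_k|\le\eta_k,\qquad H_k\le\eta_k,\qquad L_k\ge4\bar M .
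\]
For these $k$, Lemma~\ref{lem:onestep} applies to \eqref{eq:shape} with $q=\tilde\rho_k$ and $\eps=2\eta_k$. Since $t_k\ge he^{-\eta_k}$, we have $1+\Lambda t_k\ge e^{-5\eta_k}Q$. Bounding $T$ by Lemma~\ref{lem:tail}, we get
\[
H_{k+1}\le e^{10\eta_k}Q^{-2}H_k+\frac{16\beta\bar M}{L_k}H_0,\qquad k\ge k_0 .
\]
We multiply by $Q^{2k+2}$ and iterate, using $\sum_{k\ge2}\eta_k\le1$ and $H_k\le H_0$ for $k\le k_0$. This yields, for all $k\ge0$,
\[
Q^{2k}H_k\le C_0H_0,\qquad C_0\coloneqq e^{10}\Big(Q^{2k_0}+16\beta\bar M\sum_{j\ge k_0}\frac{Q^{2j+2}}{L_j}\Big).
\]
The series converges because $L_j^{1/j}\to\infty$. Finally, Corollary~\ref{cor:any}(i) gives $M_1\le\bar M$, so the same estimate holds for the scheme started at $\rho_1$. Thus $Q^{2k}H_k\le C_0Q^2H_1$ for $k\ge1$. By \eqref{eq:apriori}, $H_1$ is bounded in terms of $\tau$ and $\bar M$, which completes the proof of (i).
\end{proof}

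\begin{remark}
Theorem~\ref{thm:shape} identifies the rate, but we have not optimized $C$, and the value produced by the proof is large. A fully explicit bound with the slower rate $(1+\alpha h)^{-2k}$ is contained in \eqref{eq:apriori}.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{Conference on Learning Theory}, 2022. arXiv:2202.06386.

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X.~Vialard. An interpolating distance between optimal transport and Fisher--Rao metrics. \emph{Found. Comput. Math.}, 18:1--44, 2018.

\bibitem{CP} F.~R.~Crucinio and S.~Pathiraja. Preservation of log-concavity and convergence of Wasserstein--Fisher--Rao gradient flows. arXiv:2609.18118, 2026.

\bibitem{DP} C.~Domingo-Enrich and A.-A.~Pooladian. An explicit expansion of the Kullback--Leibler divergence along its Fisher--Rao gradient flow. \emph{Trans. Mach. Learn. Res.}, 2023.

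\bibitem{DHS} C.~Duan, J.~Hertrich, and G.~Steidl. Neural sampling with reweighted normalizing flows via the Wasserstein--Fisher--Rao JKO scheme. arXiv:2610.10278, 2026.

\bibitem{DL} A.~Dugar and J.~Liang. Dual convergence analysis of Wasserstein variational schemes via hypercontractivity. arXiv:2612.17706, 2026.

\bibitem{Fl} F.~C.~Flei{\ss}ner. A minimizing movement approach to a class of scalar reaction--diffusion equations. \emph{ESAIM Control Optim. Calc. Var.}, 27, 2021. arXiv:2002.04496.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem{KMV} S.~Kondratyev, L.~Monsaingeon, and D.~Vorotnikov. A new optimal transport distance on the space of finite Radon measures. \emph{Adv. Differential Equations}, 21:1117--1164, 2016.

\bibitem{LMcone} V.~Laschos and A.~Mielke. Geometric properties of cones with applications on the Hellinger--Kantorovich space, and a new distance on the space of probability measures. \emph{J. Funct. Anal.}, 276, 2019. arXiv:1712.01888.

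\bibitem{LM} V.~Laschos and A.~Mielke. Evolutionary variational inequalities on the Hellinger--Kantorovich and spherical Hellinger--Kantorovich spaces. arXiv:2207.09815, 2022.

\bibitem{LMS} M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.

\bibitem{LLN} Y.~Lu, J.~Lu, and J.~Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

\bibitem{LSW} Y.~Lu, D.~Slep\v{c}ev, and L.~Wang. Birth--death dynamics for sampling: global convergence, approximations and their asymptotics. \emph{Nonlinearity}, 36:5731--5772, 2023.

\bibitem{MZ} A.~Mielke and J.-J.~Zhu. Hellinger--Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, 2025.

\bibitem{SKSH} G.~Seo, C.~Kim, H.~Son, and H.~J.~Hwang. A neural JKO scheme for Hellinger--Kantorovich gradient flows via Monge-growth pairs. arXiv:2610.07602, 2026.

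\bibitem{ZC} S.~Zhu and X.~Chen. Convergence analysis of the Wasserstein proximal algorithm beyond geodesic convexity. arXiv preprint, 2025.

\end{thebibliography}

\appendix
\section{Auxiliary Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The objective $\mathcal L(\gamma;\rho,\mu)$ in \eqref{eq:let} is jointly convex and $1$-homogeneous in its three arguments, and $D$ inherits both properties. For $t,M,M'>0$, a direct computation gives
\[
\mathcal L(t\gamma;M\rho,M'\mu)-M|\rho|-M'|\mu|=t\big(\mathcal L(\gamma;\rho,\mu)-|\rho|-|\mu|\big)+t|\gamma_1|\log\frac{t^2}{MM'} .
\]
If $\gamma$ is optimal and $M=M'=1$, then the derivative at $t=1$ vanishes, which is \eqref{eq:mass}. Choosing $t=\sqrt{MM'}$ and minimizing over $\gamma$ proves \eqref{eq:cone}. For \eqref{eq:hell}, insert the plan that is concentrated on the diagonal and has both marginals equal to $\sqrt{uf}\,\pi$.
\end{proof}

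\begin{proof}[Proof of Lemma~\ref{lem:speed}]
The map $R$ sends $[0,1)$ onto $[e^{-\beta},1)$ with $R(0)=e^{-\beta}$, which gives the statements on $x_1$. Let $y_k\coloneqq x_k/\beta\in(0,1]$. For $k\ge1$, the equation $e^{-x_k}=G(e^{-x_{k+1}})$ reads
\[
y_k=y_{k+1}-\tau\log(1-y_{k+1}).
\]
Hence $y_k\ge(1+\tau)y_{k+1}$, and the upper bound follows. For the lower bound, consider the concave function $\chi(y)\coloneqq y-y^2/2$. For $0\le y<1$, it satisfies
\[
-\chi'(y)\log(1-y)=y-\sum_{n\ge2}\frac{y^n}{n(n-1)}\le\chi(y).
\]
By concavity, we get $\chi(y_k)\le\chi(y_{k+1})-\tau\chi'(y_{k+1})\log(1-y_{k+1})\le(1+\tau)\chi(y_{k+1})$. Therefore $y_k\ge\chi(y_k)\ge(1+\tau)^{1-k}\chi(y_1)\ge\frac12(1+\tau)^{1-k}y_1$.
\end{proof}

\end{document}
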